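\documentclass[conference]{IEEEtran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{On the Optimality of Time Division in Cascade and Cyclic Gaussian Z-Interference Channels with Cross Gains Near One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cascade and cyclic Gaussian Z-interference channels with an even number of users are considered, where the powers alternate between $P_1,P_2$ and the squared cross gains between $\alpha,\beta<1$. Let $S=P_1+P_2$. It is shown that there is an absolute constant $\eps_0>0$ such that time division achieves the exact sum capacity of the cyclic channel whenever $\alpha,\beta\geq1-\eps_0$ and $(1+\alpha S)(1+\beta S)\geq S^2$. This gives the limiting per-user capacity of the cascade. It also gives the sum capacity of the two-user Gaussian interference channel on an open set of moderate cross gains, at every pair of powers. For equal powers and equal gains with $\alpha\geq1-\eps_0$, the resulting threshold $1-\alpha=1/S$ is sharp up to a factor $1+O(S^{-1/2})$, and beyond it the sum capacity per pair of users is determined to within $2(1-\alpha)^2/S$ nats. The constant $\eps_0$ is very small and is not computed.
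\end{abstract}

\section{Introduction}
The sum capacity of the 2-user Gaussian interference channel (GIC) is understood when the interference is strong enough to be decoded \cite{Sato}, \cite{HK}, and when it is weak enough to be treated as noise \cite{AV}, \cite{MK}, \cite{SKC}. The latter regime was recently enlarged in \cite{TJ}. For the moderate gains in between, the Han-Kobayashi (HK) scheme \cite{HK} is within one bit of capacity \cite{ETW}, but Gaussian HK signaling is not always optimal \cite{Wyd}. At some moderate gains, the best known scheme is simply to let the users take turns \cite{Sason}, \cite{CN}. We know of no published converse showing that time division is exactly optimal at any point where both cross gains lie strictly between zero and one.

The same question arises in the cascade Gaussian Z-interference channel (CGZIC) of Liu and Erkip \cite{LE}, in which each user interferes with the next one only. This channel describes a linear cellular network \cite{Wyner}. Cross gains near one correspond to users at the cell edge, and time division between odd and even users is frequency reuse with factor two. Liu and Erkip looked for cascades on which a simple Gaussian scheme attains the sum capacity. They found it to be optimal on noisy cascades, on strong cascades, and on cascades that split at a removable link. A long chain of moderate links is none of these.

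In this paper, we solve such chains when the cross gains are close to one. The powers and gains have period two, and the number of users is even. We obtain the exact sum capacity of the cascade closed into a ring, and hence the limiting per-user capacity of the open cascade. The ring of two users is the 2-user GIC. The result holds at every signal-to-noise ratio (SNR). In the symmetric case, the range of gains that it covers is asymptotically the right one as the SNR grows.

The converse rests on a dimension-free property of independent codewords. If two of them are nearly conditionally independent given their noisy sum, then their estimation errors essentially occupy complementary subspaces that do not depend on the messages. Thus a good code must behave like time division in some orthonormal basis.

In related work, Zhou and Yu \cite{ZY} approximated the capacity region of the ring in the weak regime to within a constant gap. Further conditions for decoding interference, or treating it as noise, to be optimal on cascades appear in \cite{CMB}. Kramer's bound \cite{Kramer} meets the time division rate at unit gain, but exceeds it at every smaller positive gain. Our Lemma~\ref{inertia} adds an eigenvalue count to the Cauchy-Schwarz proof of Costa's concavity theorem \cite{Costa}, \cite{Villani}. Entropies were also compared along a path of joint observations in \cite{TJ}. Our use of Hermite expansions is in the spirit of \cite{AZ} and \cite{DNS}.

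The rest of the paper proceeds as follows. Section II gives the model and Section III the achievable rates. Section IV contains the capacity results, which are discussed in Section V.

\emph{Notation}: $\C(x)\triangleq\frac12\log(1+x)$, and logarithms are natural. $K_X$ is the covariance matrix of $X$. We write $A\lesssim B$ if $A\leq cB$ for an absolute constant $c$.

\section{Channel Model}
Let $K$ be even. The outputs are
\begin{equation*}
Y_i=X_i+a_{i-1}X_{i-1}+Z_i,\quad i=1,\dots,K,
\end{equation*}
where the $Z_i$ are i.i.d.\ $\mathcal N(0,1)$. In the CGZIC, $X_0=0$. In the cyclic channel, $X_0=X_K$ and $a_0=a_K$. Odd users have average power $P_1>0$ and $a_i^2=\beta$. Even users have average power $P_2>0$ and $a_i^2=\alpha$. The signs of the gains are arbitrary. Throughout, $0<\alpha,\beta<1$ and
\begin{equation*}
S=P_1+P_2,\qquad \eps=\max\{1-\alpha,1-\beta\}.
\end{equation*}
The channel is \emph{symmetric} if $\alpha=\beta$ and $P_1=P_2$.

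Messages are independent, encoders are deterministic, and achievability is defined by vanishing average error probability. Let $C_K^{\rm cas}$ and $C_K^{\rm cyc}$ be the two sum capacities. Receiver 1 of a cascade can simulate the missing interferer, and two silent users close a cascade into a ring. Hence
\begin{equation}\label{sandwich}
C_K^{\rm cyc}\leq C_K^{\rm cas}\leq C_{K+2}^{\rm cyc}.
\end{equation}

\section{Sum Rate of Two Time-Sharing Schemes}
For the symmetric channel, define the concave function
\begin{equation*}
F(p,q)=\tfrac12\left[\C(p+\alpha q)+\C(q+\alpha p)+\C(p)-\C(\alpha p)\right].
\end{equation*}
The second scheme below is a variant of those in \cite{Sason}, \cite{CN}.

\begin{theorem}\label{ach}
The cyclic channel satisfies $\frac2KC_K^{\rm cyc}\geq\C(S)$. If it is symmetric, then for $p+q=S$ and $p\geq q\geq\eps/\alpha^2$,
\begin{equation}\label{split}
\tfrac2KC_K^{\rm cyc}\geq F(p,q)-\frac{\eps^2}{2\alpha^2(1+\alpha p)}.
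\end{equation}
\end{theorem}
\begin{IEEEproof}
For the first bound, the odd users transmit at power $S$ for a fraction $P_1/S$ of the time. The even users do so for the remaining time.

For the second, use two equal slots and Gaussian codebooks. Put $p'=\alpha^2p-\eps$ and $c=p-p'$. In the first slot, odd users send private power $p'$ and common power $c$, and even users send common power $q$. The roles are exchanged in the second slot. Each common codeword spans both slots. A receiver jointly decodes the two common messages that it hears, and then its private message. A common rate $r$ per two channel uses is decodable if $r\leq r_1$, $r\leq r_2$ and $2r\leq r_3$, where
\begin{align*}
r_1&=\C(\tfrac{c}{1+p'})+\C(\tfrac{q}{1+\alpha p'}),\\
r_2&=\C(\tfrac{\alpha c}{1+\alpha p'})+\C(\tfrac{\alpha q}{1+p'}),\\
r_3&=r_2+\C(\tfrac{c}{1+p'+\alpha q})+\C(\tfrac{q}{1+\alpha p}).
\end{align*}
Clearly $r_2\leq r_1$. Since $1+p'=\alpha(1+\alpha p)$ and $\alpha^2q\geq\eps$, we also have $r_3\leq2r_2$. So each pair of users achieves
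\begin{equation*}
\C(p')+\frac{r_3}2=F(p,q)-\frac12\C\Big(\frac{\eps c}{(1+\alpha p)(1+p')}\Big).
\end{equation*}
Now $c\leq2\eps(1+\alpha p)/\alpha$ gives (\ref{split}).
\end{IEEEproof}

\section{Capacity Results}
\subsection{Sum Capacity in the Time Division Regime}
\begin{definition}
Let $\eps_0\in(0,1/16]$ be the absolute constant of Lemma~\ref{key} below. The channel is in the \emph{time division regime} if $\eps\leq\eps_0$ and
\begin{equation}\label{regime}
(1+\alpha S)(1+\beta S)\geq S^2.
\end{equation}
\end{definition}
For $\alpha=\beta$, condition (\ref{regime}) reads $(1-\alpha)S\leq1$. For all powers, the regime contains every pair $\alpha,\beta<1$ that is close enough to $(1,1)$.

\begin{theorem}\label{main}
In the time division regime, for every even $K$,
\begin{equation*}
C_K^{\rm cyc}=\tfrac K2\,\C(P_1+P_2).
\end{equation*}
\end{theorem}

Taking $K=2$ and using (\ref{sandwich}), respectively, we obtain the following.
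\begin{corollary}
In the time division regime, the 2-user GIC has sum capacity $\C(P_1+P_2)$. The CGZIC satisfies $\frac K2\C(S)\leq C_K^{\rm cas}\leq(\frac K2+1)\C(S)$, so its capacity per user tends to $\frac12\C(S)$.
\end{corollary}

The proof of Theorem~\ref{main} uses two lemmas. In both, $X$ and $W$ are independent, zero-mean, finitely supported vectors in $\mathbb R^n$. For a $2\times2$ matrix $\Omega\succeq0$, consider the observation
\begin{equation*}
V=(V_1,V_2)=(\Omega\otimes I_n)(X,W)+(G_1,G_2),
\end{equation*}
with independent noise $(G_1,G_2)\sim\mathcal N(0,\Omega\otimes I_n)$. Put $I(\Omega)=I(X,W;V)$, $\Sigma=\mathrm{Cov}((X,W)|V)$ and $M=\E\Sigma$. The $n\times n$ blocks of $M$ are denoted by $M_{ij}$. For symmetric $\Delta$, which we identify with $\Delta\otimes I_n$, the first two derivatives of $I$ in direction $\Delta$ are \cite{PP}, \cite{RPD}
\begin{equation}\label{deriv}
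\tfrac12\tr(M\Delta)\quad\text{and}\quad-\tfrac12\E\tr(\Sigma\Delta\Sigma\Delta).
\end{equation}
In particular, $I$ is concave.

Let $I_X(t)$ and $M_X(t)$ be the mutual information and the minimum mean-square error (MMSE) matrix of $X$ observed alone at SNR $t$, and likewise for $W$. Then $I_X'=\frac12\tr M_X$. Moreover $-M_X'$ is the mean square of the posterior covariance, so $M_X'\preceq-M_X^2$. By independence,
\begin{equation*}
L(\Omega)\triangleq I_X(\Omega_{11})+I_W(\Omega_{22})-I(\Omega)=I(X;W|V)\geq0.
\end{equation*}
Revealing $W$ leaves $X$ observed at SNR $\Omega_{11}$, so $M_{11}\succeq M_X(\Omega_{11})$. Similarly $M_{22}\succeq M_W(\Omega_{22})$. Thus $L$ is nonincreasing in each diagonal entry. As a function of $\Omega_{12}\geq0$, it is convex and zero at the origin, hence nondecreasing.

We write $(t,\rho)$ for the matrix with both diagonal entries $t$ and off-diagonal entry $\rho$, and put $L_*=L(1,\frac12)$. The output $X+aW+Z$ is equivalent to $V$ with $\Omega=(1,a)^T(1,a)$. Therefore
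\begin{equation}\label{Lstar}
I(X;W|X+aW+Z)\geq L_*,\qquad\tfrac12\leq a\leq1.
\end{equation}

\begin{lemma}\label{inertia}
Let $\Omega,\Omega+\Delta\succ0$, and let the $2\times2$ matrix $\Delta$ have at most one positive eigenvalue. Put $x=\frac1n\tr(M(\Omega)\Delta)$. For every $y\geq0$,
\begin{equation*}
\frac{I(\Omega+\Delta)-I(\Omega)}{n}\leq\C(y)+\frac{x-y}{2(1+y)}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $x(\theta)=\frac1n\tr(M(\Omega+\theta\Delta)\Delta)$. The symmetric matrix $B=\Sigma^{1/2}\Delta\Sigma^{1/2}$ has at most $n$ positive eigenvalues, so $\tr B^2\geq(\tr B)_+^2/n$. By (\ref{deriv}) and Jensen's inequality, $x'(\theta)\leq-x(\theta)_+^2$. Hence $x(\theta)\leq x/(1+\theta x_+)$. The left side of the claim is $\frac12\int_0^1x(\theta)d\theta$. It is thus at most $\C(x)$ if $x\geq0$, and at most $x/2$ otherwise. This piecewise function is concave and lies below its tangent at $y$.
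\end{IEEEproof}

The next lemma compares $(X,W)$ with time division at a power $s>0$. Put $m=m(t)=s/(1+ts)$. Let $\Pi_X+\Pi_W=I_n$ be orthogonal projections, with $\Pi_X$ of rank $k$. Define
\begin{align*}
\nu_X&=\Pi_X\big(\E[X|tX+G_1]-m(tX+G_1)\big),\\
\mu_X(t)&=\E|\nu_X|^2,\qquad\lambda_X(t)=\tr(\Pi_WM_X(t)),
\end{align*}
where $G_1\sim\mathcal N(0,tI_n)$. Define $\nu_W,\mu_W,\lambda_W$ symmetrically, and put
\begin{gather*}
\mu=\mu_X+\mu_W,\qquad\lambda=\lambda_X+\lambda_W,\\
Q=\tr(\Pi_WK_X)+\tr(\Pi_XK_W),\qquad\chi=Q-\lambda\geq0.
\end{gather*}
Here $\mu$ measures the departure of each signal from a Gaussian of power $s$ in its own subspace. The quantities $Q$ and $\lambda$ are the power and the MMSE that leak into the other subspace. The orthogonality principle gives
\begin{equation}\label{decomp}
\tr M_X=km+\frac{\tr(\Pi_XK_X)-ks}{(1+ts)^2}-\mu_X+\lambda_X.
\end{equation}
Equivalently,
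\begin{equation*}
(1+ts)^2\mu_X=\tr(\Pi_XK_X)+kts^2-(1+ts)^2\tr(\Pi_XM_X).
\end{equation*}
The derivative of this expression is at least $\tr[\Pi_X(sI_n-(1+ts)M_X)^2]\geq0$. So $(1+ts)^2\mu_X$ is nondecreasing, which is a form of the single-crossing property \cite{GWSV}. Let $\bar\mu$ and $\bar\chi$ be the averages of $\mu$ and $\chi$ over $[1-\eps,1]$. Since $\chi$ is also nondecreasing,
\begin{equation}\label{mono}
\mu(t)\leq2\bar\mu,\quad\chi(t)\leq\bar\chi,\qquad\tfrac34\leq t\leq1-\eps.
\end{equation}

\begin{lemma}\label{key}
There is an absolute constant $\eps_0\in(0,1/16]$ with the following property. For all $n,X,W$, all $s>0$ and all $0<\eps\leq\eps_0$, the projections can be chosen so that
\begin{align*}
\text{(a)}\quad\lambda(1-\eps)&\leq\tfrac14(\bar\mu+L_*/\eps)&&\text{if }s\geq\tfrac1{10},\\
\text{(b)}\qquad\quad\ sQ&\leq\tfrac14(\bar\mu+\bar\chi+L_*/\eps)&&\text{if }s<\tfrac1{10}.
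\end{align*}
\end{lemma}
\begin{IEEEproof}
Put $z_0=10^{-3}$ and assume $\eps\leq z_0^4$. Define
\begin{align*}
\text{(a)}\quad\psi&=\mu-\lambda,&\cE&=L_*/\eps+\bar\mu,\\
\text{(b)}\quad\psi&=\mu+\chi,&\cE&=L_*/\eps+\bar\mu+\bar\chi+sQ,
\end{align*}
and $H(z)=\int_{1-z}^1\psi(t)dt$. At the point $(t,\rho)$, let
\begin{align*}
f&=\partial_\rho L=-\tr M_{12}\geq0,\\
d&=-2\partial_tL=\tr(M_{11}-M_X)+\tr(M_{22}-M_W)\geq0.
\end{align*}
Write $\xi=\E[X|V]$, $\zeta=\E[W|V]$, $\hat X=\E[X|V,W]$ and $\hat W=\E[W|V,X]$. Then $\hat X=\E[X|tX+G_1]$, $\hat W=\E[W|tW+G_2]$, and $d=\E|\hat X-\xi|^2+\E|\hat W-\zeta|^2$. Steps 1 to 4 hold for any projections.

\emph{Step 1: an upper bound on $f$.} Let $t=1-z$ with $0<z\leq\frac14$ and $0\leq\rho\leq\frac14$. The matrix $\Delta=(z,\frac12-\rho)$ has one positive eigenvalue. Apply Lemma~\ref{inertia} with $y=zm$. Put
\begin{equation*}
\kappa=\frac1{1+y}=1-\frac{zs}{1+s}\geq\frac34
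\end{equation*}
and $\pi=\tr(\Pi_XK_X)+\tr(\Pi_WK_W)-ns$. By (\ref{decomp}),
\begin{equation*}
I(1,\tfrac12)-I(t,\rho)\leq T+\tfrac\kappa2\big[z(\lambda-\mu+d)-(1-2\rho)f\big],
\end{equation*}
where
\begin{equation*}
T=n[\C(s)-\C(ts)]+\frac{\pi z}{2(1+s)(1+ts)}.
\end{equation*}
Integrating (\ref{decomp}) shows that $I_X+I_W$ increases by exactly $T-\frac12\int_t^1(\mu-\lambda)$ between $t$ and $1$. Subtract the two relations, and use $L(t,\rho)\geq0$ and $\kappa(1-2\rho)\geq\frac13$. We get
\begin{equation}\label{star}
\tfrac13f\leq2L_*+H(z)-\kappa zH'(z)+zd
\end{equation}
in case (a). It also holds in case (b), since adding $Q$ to $\psi$ adds $(1-\kappa)zQ\geq0$ to the right side.

\emph{Step 2: crude bounds.} We claim that
\begin{gather}
f(1-z_0,\tfrac14)\lesssim\cE,\label{crude1}\\
|H(z)|\lesssim z\cE,\quad(\mu+\min\{\lambda,\chi\})(1-z)\lesssim\cE\label{crude2}
\end{gather}
for $\eps\leq z\leq z_0$. Work at $(t,\rho)=(1-z_0,\frac14)$, and put $\Lambda=\tr(\Pi_WM_{11})+\tr(\Pi_XM_{22})$. Then $\lambda\leq\Lambda\leq Q$. By the definition of $\nu_W$,
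\begin{equation}\label{What}
\Pi_W\hat W=m\Pi_W(V_2-\rho X)+\nu_W.
\end{equation}
The error $X-\xi$ is uncorrelated with $W-\hat W$ and with every function of $V$. Hence
\begin{align*}
\E\langle X-\xi,\Pi_W(W-\zeta)\rangle={}&-\rho m\tr(\Pi_WM_{11})\\
&+\E\langle\Pi_W(X-\xi),\nu_W\rangle.
\end{align*}
Adding the symmetric identity and using Cauchy-Schwarz,
\begin{equation}\label{flow}
f\geq\rho m\Lambda-\sqrt{\Lambda\mu}\geq m\Lambda/8-2\mu/m.
\end{equation}
Equation (\ref{What}) also gives
\begin{equation*}
\Pi_W(\hat W-\zeta)=-\rho m\Pi_W(X-\xi)+\nu_W-\E[\nu_W|V].
\end{equation*}
The components $\Pi_W(\hat X-\xi)$ and $\Pi_X(\hat W-\zeta)$ contribute $\Lambda-\lambda$ to $d$. Therefore
\begin{equation}\label{dbound}
d\leq\Lambda-\lambda+2\rho^2m^2\Lambda+2\mu.
\end{equation}

In case (a), $\frac1{11}\leq m\leq\frac43$, and (\ref{dbound}) gives $\lambda+d\leq2\Lambda+2\mu$. Then (\ref{mono}) and (\ref{star}) give $f/3\leq2z_0\Lambda+c\cE$ with $c$ absolute. Since $m/24\geq1/264>2z_0$, comparison with (\ref{flow}) yields $\Lambda\lesssim\cE$, and hence (\ref{crude1}). Also $\lambda(t')\leq\Lambda\lesssim\cE$ for all $t'\geq1-z_0$. With (\ref{mono}), this gives (\ref{crude2}).

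In case (b), (\ref{crude2}) follows directly from (\ref{mono}). Since $m\leq s$, (\ref{dbound}) gives $d\leq\chi+sQ+2\mu\lesssim\cE$. Now (\ref{star}) gives (\ref{crude1}).

\emph{Step 3: a lower bound from independence.} We have $f=\E\langle\xi,\zeta\rangle$ and
\begin{equation*}
\E\langle\hat X,\hat W\rangle=\E\langle\xi,\zeta\rangle+\E\langle\hat X-\xi,\hat W-\zeta\rangle\leq f+d/2.
\end{equation*}
The vectors $X$, $W$ and $(G_1,G_2)$ are independent. So the left side equals $\E\langle u,v\rangle$, where $u=\E[\hat X|G_1]$ and $v=\E[\hat W|G_2]$.

Orthogonality of $X-\hat X$ to $tX+G_1$ gives $\E[\hat XG_1^T]=tM_X$. Thus $u=M_XG_1+\tilde u$, where $\tilde u$ contains only Hermite polynomials of degree at least two. Likewise $v=M_WG_2+\tilde v$. The correlation coefficient of $G_1$ and $G_2$ is $\rho/t$, so the terms of degree $j$ are paired with the factor $(\rho/t)^j$. Hence
\begin{equation*}
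f+d/2\geq\rho\tr(M_XM_W)-\frac{\rho^2}{2t^2}\,\E(|\tilde u|^2+|\tilde v|^2).
\end{equation*}
Since $\Pi_Xu=m\Pi_XG_1+\E[\nu_X|G_1]$, we have $\E|\Pi_X\tilde u|^2\leq\mu_X$. Since $u=\E[\hat X|G_1]=-\E[X-\hat X|G_1]$, the quantity $\E|\Pi_W\tilde u|^2$ is at most both $\E|\Pi_W\hat X|^2$ and $\lambda_X$. The same holds for $\tilde v$, so
\begin{equation*}
\E(|\tilde u|^2+|\tilde v|^2)\leq\mu+\min\{\lambda,\chi\}.
\end{equation*}

Put $\ell(z)=L(1-z,z)$, so that $\ell'=f+d/2$. Let $\omega$ be the value of $\tr(M_XM_W)$ at $t=1-\eps$. This trace is nonincreasing in $t$. By (\ref{crude2}), $\ell'(z)\geq z\omega-cz^2\cE$ on $[\eps,z_0]$ with $c$ absolute. Thus on this interval
\begin{equation}\label{elow}
\ell(z)\geq\tfrac12(z^2-\eps^2)\omega-cz^3\cE.
\end{equation}

\emph{Step 4: integration over scales.} Convexity of $L$ in $\rho$ gives $\ell(z)\leq zf(1-z,z)$. Also $d\leq2\ell'$. Take $\rho=z$ in (\ref{star}) and divide by $z^2$ to obtain
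\begin{equation*}
\frac{\ell}{3z^3}\leq\frac{2L_*}{z^2}-\Big(\frac Hz\Big)'+\frac{s}{1+s}H'+\frac{2\ell'}{z}.
\end{equation*}
Integrate over $[\eps,z_0]$. The first three terms on the right contribute $\lesssim\cE$, by (\ref{crude2}). The last contributes at most $2\ell(z_0)/z_0+2\int\ell/z^2$. Here $\ell(z_0)/z_0\leq f(1-z_0,\frac14)\lesssim\cE$, and the integral is absorbed on the left because $2z_0<\frac1{12}$. Hence $\int_\eps^{z_0}\ell/z^3\lesssim\cE$. Inserting (\ref{elow}) and using $\eps\leq z_0^4$,
\begin{equation}\label{overlap}
\omega\lesssim\cE/\log(1/\eps).
\end{equation}

\emph{Step 5: choice of the projections.} Evaluate everything at $t=1-\eps$, and put $\gamma=(\log(1/\eps))^{-1/2}$. Let $\Pi_W$ be the spectral projection of $M_W$ onto eigenvalues above $\gamma m$. Then $\lambda_X\leq\omega/(\gamma m)$.

On the range of $\Pi_X$, consider $A=\Pi_XM_X\Pi_X$ and $B=\Pi_XM_W$. We have $0\preceq B\preceq\gamma mI$ and $\tr(AB)\leq\omega$. The part of $\nu_X$ that is linear in $G_1$ is $\Pi_X(M_X-mI)G_1$, so $\mu_X\geq t\tr(A-mI)^2$. Hence the spectral projection $J$ of $A$ onto eigenvalues below $m/2$ has rank at most $4\mu_X/(tm^2)$. Since $I\preceq2A/m+J$,
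\begin{equation*}
\lambda_W=\tr B\leq2\omega/m+4\gamma\mu_X/(tm).
\end{equation*}
Combining these bounds with (\ref{mono}) and (\ref{overlap}),
\begin{equation*}
m\lambda(1-\eps)\lesssim\omega/\gamma+\gamma\bar\mu\lesssim\gamma\cE.
\end{equation*}
In case (a), $m\geq\frac1{11}$, and the claim follows once $\gamma$ is below an absolute constant. In case (b),
\begin{equation*}
sQ=s\lambda+s\chi\leq2m\lambda+\bar\chi/10\leq c\gamma\cE+\bar\chi/10.
\end{equation*}
For small $\gamma$, we absorb the term $sQ$ of $\cE$ on the left and obtain the claim.
\end{IEEEproof}

With these lemmas in hand, we turn to the converse.

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Achievability is Theorem~\ref{ach}. Take a code of length $N$ and put $n=NK/2$. Stack the codewords of the odd users into $X$ and those of the even users into $W$, and subtract the means. After a signed permutation of the coordinates of $W$, the stacked outputs of the odd and even receivers are equivalent to
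\begin{equation*}
Y=X+\sqrt\alpha\,W+Z,\qquad Y'=W+\sqrt\beta\,OX+Z',
\end{equation*}
where $O$ is orthogonal. By Fano's inequality, $NR_{\rm sum}\leq I(X;Y)+I(W;Y')+o(N)$.

Let $p_1\geq\dots\geq p_n$ and $q_1\leq\dots\leq q_n$ be the eigenvalues of $K_X$ and $K_W$. Then $\sum_j(p_j+q_j)\leq nS$. Fiedler's inequality \cite{Fiedler} states that the determinant of a sum of two positive semidefinite matrices with given spectra is largest when their eigenvalues are paired in opposite order. Together with the Gaussian entropy bound, it gives the first line of
\begin{align*}
I(X;Y)&\leq\textstyle\sum_j\C(p_j+\alpha q_j)-I_W(\alpha),\\
I(X;Y)&=I_X(1)-I(X;W|Y).
\end{align*}
Weight these lines by $\tau$ and $1-\tau$, where $\tau\in(0,1)$. Weight their counterparts for $I(W;Y')$ by $1-\tau$ and $\tau$. By the symmetry between odd and even users, we may assume $\tau\leq\frac12$. Using (\ref{Lstar}),
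\begin{align}
NR_{\rm sum}\leq{}&\textstyle\sum_j\Phi(p_j,q_j)+(1-\tau)[I_X(1)-I_X(\beta)]\notag\\
&+\tau[I_W(1)-I_W(\alpha)]-L_*/2+o(N),\label{fano}
\end{align}
where $\Phi(p,q)=\tau\C(p+\alpha q)+(1-\tau)\C(q+\beta p)$.

Put $w_X=(1-\tau)(1-\beta)$ and $w_W=\tau(1-\alpha)$. We choose $\tau$ so that
\begin{equation}\label{ratio}
\frac{w_W}{w_X}\in\Big[\frac{S}{1+\beta S},\frac{1+\alpha S}{S}\Big]\cap\Big[\frac12,2\Big].
\end{equation}
The first interval is nonempty by (\ref{regime}). Its left end is below $2$ and its right end is above $\frac12$, so such a $\tau$ exists. If $S<\frac1{10}$, we take $w_X=w_W=w$.

Apply Lemma~\ref{key} with $s=S$. Let $T_\beta$ be the tangent line at $s$ to $p\mapsto\C(p)-\C(\beta p)$. Its slope is $(1-\beta)/(2(1+s)(1+\beta s))$. Integrating (\ref{decomp}),
\begin{align*}
I_X(1)-I_X(\beta)={}&kT_\beta(0)+T_\beta'\tr(\Pi_XK_X)\\
&+\tfrac12\textstyle\int_\beta^1(\lambda_X-\mu_X)dt,
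\end{align*}
and similarly for $W$. Ky Fan's maximum principle gives $\tr(\Pi_XK_X)\leq\sum_{j\leq k}p_j$ and $\tr(\Pi_WK_W)\leq\sum_{j>k}q_j$. Thus (\ref{fano}) becomes
\begin{align}
NR_{\rm sum}\leq{}&\sum_{j\leq k}F_X(p_j,q_j)+\sum_{j>k}F_W(p_j,q_j)\notag\\
&+\mathcal R-L_*/2+o(N),\label{master}
\end{align}
where $F_X=\Phi+(1-\tau)T_\beta(p)$, $F_W=\Phi+\tau T_\alpha(q)$, and
\begin{equation*}
\mathcal R=\frac{1-\tau}2\int_\beta^1(\lambda_X-\mu_X)dt+\frac\tau2\int_\alpha^1(\lambda_W-\mu_W)dt.
\end{equation*}
The function $F_X$ is concave, with $F_X(S,0)=\C(S)$. Its tangent plane at that point gives
\begin{equation}\label{plane}
F_X(p,q)\leq\C(S)+\frac{p+q-S}{2(1+S)}-\frac{w_W-\frac{w_XS}{1+\beta S}}{2(1+S)}\,q.
\end{equation}
The last coefficient is nonnegative by (\ref{ratio}). The symmetric bound holds for $F_W$. So the two sums in (\ref{master}) total at most $n\C(S)$.

It remains to bound $\mathcal R$. Since $(1+ts)^2\mu_X$ is nondecreasing, the average of $\mu_X$ over $[\beta,1]$ is at least half of its average over $[1-\eps,1]$. The same holds for $\mu_W$ over $[\alpha,1]$.

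Suppose $s\geq\frac1{10}$, and let $w_+=\max\{w_X,w_W\}\leq\eps$. By (\ref{ratio}) and Lemma~\ref{key}(a),
\begin{equation}\label{rem}
\mathcal R\leq\tfrac12w_+\big[\lambda(1-\eps)-\bar\mu/4\big]\leq L_*/8.
\end{equation}
Hence $NR_{\rm sum}\leq n\C(S)+o(N)$.

Suppose $s<\frac1{10}$. Since $\lambda_X$ and $\lambda_W$ are nonincreasing, Lemma~\ref{key}(b) gives
\begin{equation*}
\mathcal R\leq\tfrac w2\big[Q-\bar\chi-\bar\mu/2\big]\leq\tfrac w2(1-2S)Q+L_*/4.
\end{equation*}
The term in $Q$ is cancelled by two terms that we discarded. Put $Q^\circ=\sum_{j>k}p_j+\sum_{j\leq k}q_j$. The two Ky Fan inequalities have total slack $Q-Q^\circ$, and they enter (\ref{fano}) with coefficients $(1-\tau)T_\beta'$ and $\tau T_\alpha'$. The last terms of (\ref{plane}) and its counterpart involve total power $Q^\circ$. All four coefficients are at least $\frac w2(1-2S)$. Again $NR_{\rm sum}\leq n\C(S)+o(N)$, and $n/N=K/2$ completes the proof.
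\end{IEEEproof}

\subsection{Sum Capacity Beyond the Time Division Regime}
For the symmetric channel, let $U$ be the maximum of $F(p,q)$ over $p,q\geq0$ with $p+q=S$.

\begin{theorem}\label{beyond}
For a symmetric channel with $\eps\leq\eps_0$, every $S$ and every even $K$,
\begin{equation}\label{twosided}
U-\frac{2\eps^2}{S}\leq\frac2KC_K^{\rm cyc}\leq U.
\end{equation}
Time division achieves $C_K^{\rm cyc}$ if $\eps S\leq1$. It is strictly suboptimal if $\eps(S-32\sqrt S)>1$.
\end{theorem}
\begin{IEEEproof}
Let $g(q)=F(S-q,q)$ and $p=S-q$. Then $g$ is concave, $g(0)=\C(S)$, and
\begin{equation}\label{gprime}
\frac{4g'(q)}{\eps}=\frac{\eps(p-q)}{(1+p+\alpha q)(1+q+\alpha p)}-\frac1{(1+p)(1+\alpha p)}.
\end{equation}
If $\eps S\leq1$, then $g'(0)\leq0$. So $U=\C(S)$, and Theorem~\ref{main} applies.

Let $\eps S>1$, so that $S>16$. The maximizer satisfies $0<q^*\leq p^*$, and the two partial derivatives of $F$ there have a common value $\eta>0$. Repeat the preceding converse with $\tau=\frac12$ and $s=p^*$. The relations (\ref{master}) and (\ref{rem}) remain valid. The concave function $F_X$ has the same value and gradient as $F$ at $(p^*,q^*)$, and $F_W(p,q)=F_X(q,p)$. So both are at most $U+\eta(p+q-S)$. This proves the upper bound.

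If $q^*\geq\eps/\alpha^2$, the lower bound follows from (\ref{split}), because $p^*\geq S/2$ and $\alpha\geq15/16$. Otherwise
\begin{equation*}
U-\C(S)\leq q^*g'(0)\leq\frac{\eps^3}{4\alpha^3S},
\end{equation*}
and time division gives the lower bound.

Finally, put $\theta=1-1/(\eps S)$ and suppose $\theta>32/\sqrt S$. Then $\eps\leq\theta/8$: either $\theta\geq\frac12$, or $\eps<2/S$. For $x=q/S\leq\theta/16$, (\ref{gprime}) gives
\begin{equation*}
4g'(q)\geq\frac{\eps^2S}{(1+S)^2}\Big[1-2x-\frac{1-\theta}{\alpha(1-x)^2}\Big]\geq\frac{\eps^2\theta}{8S},
\end{equation*}
since $\alpha(1-x)^2\geq1-\theta/4$ makes the bracket at least $\theta/2$. Thus $U-\C(S)\geq\eps^2\theta^2/512>2\eps^2/S$, and (\ref{twosided}) gives the last claim.
\end{IEEEproof}

\section{Illustration and Discussion}
Consider the symmetric CGZIC with power $P$ and $\alpha(1+\alpha P)>1$. The recursion of \cite[Theorem 1]{LE}, which uses no time sharing, assigns rate $\C(P)$ to the first user. It then assigns $\C(P/(1+\alpha P))$ and $\C(\alpha P)$ alternately. On a long cascade, this amounts to $\C((1+\alpha)P)$ per pair of users. If $1-\alpha\leq\min\{\eps_0,1/(2P)\}$, Theorem~\ref{main} shows that the capacity per pair is the strictly larger value $\C(2P)$. Rate splitting and interference decoding bring no further gain there. By Theorem~\ref{beyond}, at high SNR they begin to help at $1-\alpha=(1+O(P^{-1/2}))/(2P)$.

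Three limitations should be noted. First, $\eps_0$ does not depend on the powers or on $K$, but the logarithm in (\ref{overlap}) makes it very small. The condition $\eps\leq\eps_0$ is therefore the binding one until the SNR is very large, and the full set of gains on which time division is optimal remains unknown. Second, the result is exact for the ring, while for an open cascade of finite length it leaves a total gap of at most $\C(S)$ from the two ends. Third, the gains and powers must have period two. Removing this last restriction would require matching the subspaces of Lemma~\ref{key} across different links.

\end{document}
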